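\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{The Bit Cost of Remote Adversarial Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a remote contextual bandit problem with adversarial rewards. A decision-maker sees the contexts and rewards of $N$ agents, while their arms are pulled by a controller that sees only the decision-maker's messages. We determine, up to factors polylogarithmic in the horizon $T$, how many bits must be sent to guarantee regret $\rho$ per agent against an oblivious adversary. With $K$ arms, $S$ contexts, and at most $m$ stretches of constant context per agent, the answer is $m+SK+ST/(\rho\sqrt N)$ bits per agent \emph{over the whole horizon}. This holds from the minimax order $\rho\asymp\sqrt{SKT}$ up to order $(SK)^{1/3}T^{2/3}$. Beyond order $(SK\ln K)^{1/3}T^{2/3}$, the term $SK$ disappears. In particular, minimax regret with two arms costs about $\sqrt T$ bits for a single agent, but only polylogarithmically many bits per agent when $N\ge T$, even though the agents face unrelated problems. The code combines a mirror descent strategy whose movement over all time scales is polylogarithmic with a sampling scheme whose cost is governed by that movement. As a by-product, expected regret $O(\sqrt{T\ln K})$ with $K$ experts can be attained while following only polylogarithmically many of them, which answers a question of Asi et al.
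\end{abstract}

\section{Introduction}

Learning systems often make their decisions in one place and carry them out in another. The link between the two places does not have to reproduce the learner's data, or even its intended actions. It only has to produce actions that earn enough reward. A basic question is how many bits this takes.

Pase, G\"und\"uz and Zorzi \cite{pase1} posed this question for the contextual multi-armed bandit (CMAB) problem. In their model, a \emph{decision-maker} observes the contexts and rewards of $N$ agents and instructs a remote \emph{controller}. The contexts are drawn afresh in each round, and all agents share one stationary reward law. They identify the entropy $H(A^*)$ of the optimal arm as the threshold rate for sub-linear regret as $N\to\infty$. This rate would be needed even if the reward law were known, because it pays for the contexts that the controller cannot see. It leaves open what learning itself costs, and how that cost depends on the target regret and on the number of agents.

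These questions matter most when learning never finishes. Suppose that an advertising service has $N$ returning visitors, whose contexts change occasionally and whose individual tastes drift arbitrarily. To attain regret of order $\sqrt T$ over $T$ rounds, the service may have to change the ad shown to each visitor about $\sqrt T$ times, in response to that visitor's rewards \cite{at}. Since the visitors are unrelated, one might expect a total cost of about $N\sqrt T$ bits.

We show that, for a fixed number of arms, contexts and context changes, the total cost is $N+\sqrt{NT}$ up to logarithmic factors. More generally, we characterize the trade-off between bits and regret for every number of agents (Theorem~\ref{thm:main}). The cost has three parts. The first pays for hidden contexts, as in \cite{pase1}. The second pays for exploration, and disappears once uniform exploration is affordable. The third pays for tracking the adversary, and decays as $1/\sqrt N$. In our code the agents still change arms often, but the changes are driven by shared random coins. The decision-maker only biases these coins slightly, and a single bit can bias the coins of many agents.

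\section{Related Work}

The remote CMAB problem was introduced in \cite{pase1} and developed in \cite{pase2}. Kobus and G\"und\"uz \cite{kobus} consider actors that see the state but not the reward, and show experimentally that channel simulation reduces the cost of instructing them. A different line of work compresses the rewards sent \emph{to} the learner \cite{hanna,lau}.

For adversarial rewards, the known way to save messages is to change decisions rarely. With full feedback, about $\sqrt T$ switches are sufficient \cite{kv,gvw} and necessary \cite{at} for optimal regret. With bandit feedback, nearly linearly many are necessary \cite{ddkp}. Lazy updates also allow cooperating bandit players to coordinate with about $\sqrt T$ messages \cite{blps,gan}. We know of no earlier scheme that attains optimal adversarial regret with $o(\sqrt T)$ bits per agent, for any $N$.

The closest work in spirit is by Asi et al.\ \cite{asi}. With full feedback, they obtain regret $\sqrt T\,\mathrm{polylog}(K,T)$ while following only polylogarithmically many distinct experts, and apply this to differential privacy. Switches among those experts are free in their model, whereas we must pay to control them. They treat the learner's lead over the experts as a budget that is spent on doubling scales, and our restart rule rests on the same principle. Our way of earning the lead is different: it works with bandit feedback and loses no logarithmic factor in the regret. They ask whether that factor can be avoided in their problem, and Theorem~\ref{thm:full} shows that it can for expected regret.

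Several of our tools are borrowed. The dyadic tree is the one used in \cite{dnpr,ddkp}. The square-root regularizer is from \cite{ab}, and adding a small logarithmic barrier to a regularizer is from \cite{bcl}. Negative regret terms produced by unequal learning rates appear in \cite{corral}. We use the sampling protocol of \cite{hjmr}, and our square-root overhead parallels the protocol compression of \cite{bbcr}. Amortized communication is known to equal information cost \cite{br}, which can be exponentially smaller than single-copy communication \cite{gkr}; our result exhibits a gap of this kind in a standard learning problem. Among the converses, Lemma~\ref{lem:track} uses the block adversary of \cite{at}. Lemma~\ref{lem:explore} is close to an argument of Huang et al.\ \cite{huang}, who show that a near-minimax learner must acquire $\Omega(K)$ bits about the good arms.

\section{Problem Formulation}

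\subsection{The Adversarial CMAB Problem}

There are $N\ge1$ agents, $T\ge2$ rounds, $K\ge2$ arms and $S\ge1$ contexts. We write $[K]=\{1,\dots,K\}$. An \emph{instance} specifies, for each agent $n$ and round $t$, a context $s_t^n\in[S]$ and a reward vector $r_t^n\in[0,1]^K$. The instance is fixed before play, so the adversary is oblivious. The contexts of each agent form at most $m$ constant stretches, where $S\le m\le T$, and $m=1$ if $S=1$. The choice $m=T$ allows arbitrary contexts. No relation between different agents is assumed.

If agent $n$ pulls arm $A_t^n$ in round $t$, the regret per agent is
\begin{equation}
\mathrm{Reg}=\frac1N\sum_{n=1}^N\ \max_{\pi:[S]\to[K]}\ \E\sum_{t=1}^T\big[r_t^n(\pi(s_t^n))-r_t^n(A_t^n)\big].
\end{equation}
Without communication constraints, its minimax value has order $\sqrt{SKT}$ for $T\ge SK$ \cite{auer,ab}.

\subsection{Remote Adversarial CMAB}

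The decision-maker and the controller share a random seed $Z$ that is independent of the instance. In round $t$, the decision-maker knows the contexts up to round $t$ and the rewards of the arms pulled in earlier rounds. It may randomize privately. It sends a finite binary string $M_t$, which may be empty. The controller then computes $(A_t^1,\dots,A_t^N)$ from $Z,M_1,\dots,M_t$. Unlike in \cite{pase1}, messages have variable length and the controller remembers them.

Let $\Lambda=\sum_t|M_t|$ be the total length. The \emph{cost} of a code is the supremum of $\E\Lambda/N$ over all instances. We define
\begin{equation}
b^*(\rho)=\inf\{\text{cost of a code with }\mathrm{Reg}\le\rho\text{ on every instance}\}.
\end{equation}
The smallest average rate, in bits per agent per round, is thus $b^*(\rho)/T$. Charging every non-empty message for a time stamp would change $b^*$ by a factor $O(\log T)$ at most. The seed can also be dispensed with, as shown at the end of Section~\ref{sub:limits}.

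\section{Solution}

Our main result is the following. The notation $\widetilde\Theta$ hides absolute constants and fixed powers of $\log T$, and nothing that depends on $N$.

\begin{theorem}[Bits Versus Regret]\label{thm:main}
Let $c=10^{-4}$ and $C=200$, and suppose that $C\sqrt{SKT}\le\rho\le cT$. Then
\begin{equation}
b^*(\rho)=
\begin{cases}
\widetilde\Theta\Big(m+SK+\dfrac{ST}{\rho\sqrt N}\Big), & \text{if }\rho\le c\,(SK)^{1/3}T^{2/3},\\[3mm]
\widetilde\Theta\Big(m+\dfrac{ST}{\rho\sqrt N}\Big), & \text{if }\rho\ge C\,(SK\ln K)^{1/3}T^{2/3}.
\end{cases}
\end{equation}
For the remaining values of $\rho$, the first expression is an upper bound and the second is a lower bound.
\end{theorem}

We first show how to convey a changing policy at a cost governed by its movement along a dyadic tree. We then design a learner for which this movement is polylogarithmic. Finally, we prove the converse bounds and assemble the code.

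Throughout, $L=\lceil\log_2T\rceil$, the notations $O(\cdot)$ and $\Omega(\cdot)$ hide only absolute constants, and entropies and divergences are in nats. Let $\varphi(x)=x\ln x-x+1$ and $\psi(x)=x-1-\ln x$, so that $D(P\|Q)=\sum_yQ(y)\varphi(P(y)/Q(y))$. Taylor's theorem gives
\begin{equation}\label{eq:taylor}
\varphi(x)\ge\frac{(x-1)^2}{2\max\{1,x\}},\qquad \psi(x)\ge\frac{(x-1)^2}{2\max\{1,x\}^2}.
\end{equation}

\subsection{The Cost of Conveying a Policy}

We use the following form of the rejection sampling lemma of \cite{hjmr}.

\begin{theorem}[\cite{hjmr}]\label{thm:hjmr}
Let $P,Q$ be distributions on a finite set with $D(P\|Q)<\infty$. Given independent samples $Y_1,Y_2,\dots$ from $Q$, a party that knows $P$ and $Q$ can choose a random index $I$ such that $Y_I\sim P$ and the expected length of $I$, in a fixed prefix-free code for the integers, is $O(1+D(P\|Q))$.
\end{theorem}

An additive constant in every round is too expensive for us. We remove it by letting the encoder remain silent.

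\begin{lemma}\label{lem:silent}
Suppose that both parties know $Q$, the encoder knows $P$, and $D=D(P\|Q)<\infty$. With fresh shared randomness, they can agree on an exact sample from $P$. The message is either empty or a word of a fixed prefix-free code, and its expected length is $O(D+L\sqrt D+1/T)$.
\end{lemma}

\begin{proof}
Draw a shared sample $Y_0\sim Q$. With probability $\min\{1,P(Y_0)/Q(Y_0)\}$, the encoder is silent and the output is $Y_0$. The remaining event has probability $\alpha=\sum_y(P(y)-Q(y))_+$. On that event, apply Theorem~\ref{thm:hjmr} to $P'=(P-Q)_+/\alpha$. The output has law $\min\{P,Q\}+\alpha P'=P$, and the expected length is $O(\alpha+\alpha D(P'\|Q))$.

For $x>1$ we have $\ln x\ge2(x-1)/(x+1)$, and hence $(x-1)\ln(x-1)\le(x-1)\ln x\le2\varphi(x)$. With $x_y=P(y)/Q(y)$, it follows that
\[
\alpha D(P'\|Q)=\alpha\ln\frac1\alpha+\sum_{y:\,x_y>1}Q(y)(x_y-1)\ln(x_y-1)\le\alpha\ln T+\frac1T+2D .
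\]
Pinsker's inequality $\alpha\le\sqrt{D/2}$ completes the proof.
\end{proof}

We arrange the steps $e=0,1,\dots,2^L-1$ in a tree with root $0$. For $e\ge1$, let $2^{\nu(e)}$ be the largest power of two dividing $e$. The \emph{parent} of $e$ is $e^-=e-2^{\nu(e)}$. The depth $d(e)$ is the number of ones in the binary expansion of $e$, so $d(e)\le L$.

Fix strictly positive distributions $p_0,p_1,\dots$ on $[K]$. Put $\gamma=1/(4L)$, $\kappa=1-2\gamma$ and $x_e(a)=p_e(a)/p_{e^-}(a)$. We say that arm $a$ \emph{jumps} at step $e$ if $|x_e(a)-1|>\gamma$. In that case $x=x_e(a)$ satisfies $|x-1|/\max\{1,x\}\ge\gamma/2$, and \eqref{eq:taylor} gives
\begin{equation}\label{eq:jump}
1+x\le256L^2\varphi(x),\qquad 1\le128L^2\psi(x).
\end{equation}

We want the controller to sample from vectors $\mu_e$ that satisfy
\begin{equation}\label{eq:mu}
\tfrac23p_e\le\mu_e\le p_e,\qquad
\mu_e(a)-\mu_{e^-}(a)=p_e(a)-p_{e^-}(a)\ \text{ if $a$ does not jump at $e$}.
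\end{equation}
One example is $\mu_e=p_e$. For each step we build a \emph{pool} $X_e$, which is a multiset of arms. The pool $X_0$ contains an independent Poisson number of copies of each arm $a$, with mean $3L\mu_0(a)$. For $e\ge1$, the pool $X_e$ is obtained from $X_{e^-}$ as follows.
\begin{itemize}
\item If $a$ jumps, remove all its copies and insert a fresh Poisson number of copies, with mean $3L\kappa^{d(e)}\mu_e(a)$.
\item If $a$ does not jump, toss an independent coin for each of its copies. Keep the copy with probability $\kappa w_e(a)$, where $w_e(a)=\mu_e(a)/\mu_{e^-}(a)$.
\end{itemize}
In the second case, \eqref{eq:mu} gives $|w_e(a)-1|\le\frac32|x_e(a)-1|\le2\gamma$, so $0<\kappa w_e(a)<1$. Given $X_{e^-}$, let $P_e$ be the joint law of these coins. Let $Q_e$ be the law of equally many independent coins with success probability $\kappa$.

\begin{lemma}\label{lem:pool}
The pools have the following properties.
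\begin{enumerate}
\item $X_e$ is empty with probability at most $1/T$. Given that it is not empty, a uniformly chosen copy has law $\mu_e/\|\mu_e\|_1$.
\item The expected number of copies of jumping arms that are removed or inserted at step $e$ is at most $768L^3D(p_e\|p_{e^-})$.
\item $\E\,D(P_e\|Q_e)\le36L^2D(p_e\|p_{e^-})$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Poisson thinning and induction on the depth, the multiplicities in $X_e$ are independent Poisson variables with means $3L\kappa^{d(e)}\mu_e(a)$. Since $\kappa^L\ge1/2$ and $\|\mu_e\|_1\ge2/3$, these means sum to at least $L\ge\ln T$. Given the size of the pool, the multiplicities are multinomial with parameter $\mu_e/\|\mu_e\|_1$. This proves the first claim.

The expectation in the second claim is at most $3L\sum_{a\text{ jumps}}p_{e^-}(a)(1+x_e(a))$, and \eqref{eq:jump} applies.

For the third claim, we bound the divergence of each coin by its $\chi^2$-divergence. For a copy of arm $a$, this is
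\[
\frac{\kappa\,(w_e(a)-1)^2}{1-\kappa}\le\frac92L\,(x_e(a)-1)^2\le12L\,\varphi(x_e(a)),
\]
by \eqref{eq:taylor} and $x_e(a)\le5/4$. The expected number of such copies is at most $3Lp_{e^-}(a)$. Summing over $a$ proves the claim.
\end{proof}

Both costs are quadratic in a small change of policy, whereas the probability that a lazy sampler switches arms is linear in it. This difference is the source of the savings.

\subsection{Multiscale Mirror Descent}

On the strictly positive distributions on $[K]$, define
\begin{equation}
F(p)=\sum_af(p(a)),\qquad f(x)=\frac{x\ln x}{\ln K}-\sqrt{\frac xK}-\frac{\ln x}{LK},
\end{equation}
and let $B(p',p)=F(p')-F(p)-\ip{\nabla F(p)}{p'-p}$. Each of the three parts of $f$ is convex, so
\begin{equation}\label{eq:B}
B(p',p)\ge\frac{D(p'\|p)}{\ln K}+\frac1{LK}\sum_a\psi\Big(\frac{p'(a)}{p(a)}\Big).
\end{equation}
Moreover, $f''$ is decreasing, and
\begin{equation}\label{eq:f2}
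1/f''(x)\le\min\{x\ln K,\ 4\sqrt K\,x^{3/2}\}.
\end{equation}

For a loss vector $g$ and a temperature $\tau>0$, let
\[
\Phi_\tau(p,g)=\min_{p'}\{\ip{p'}g+\tau B(p',p)\},
\]
and denote the minimizer by $\Pi_\tau(p,g)$. It is unique, and the logarithmic term makes it strictly positive.

Our strategy updates each distribution from its parent, and uses a slightly higher temperature on longer time scales. Given a base temperature $\tau$, put $\tau_j=(1+j/L)\tau$ for $0\le j\le L$. Let $p_0$ be uniform, and let
\begin{equation}\label{eq:update}
p_e=\Pi_{\tau_{\nu(e)+1}}\big(p_{e^-},\ g_{e^-}+g_{e^-+1}+\dots+g_{e-1}\big).
\end{equation}
The next lemma is the key step. It shows that movement on any time scale lowers the regret bound.

\begin{lemma}\label{lem:key}
For every $k\le2^L$, all vectors $g_0,\dots,g_{k-1}\ge0$ and every strictly positive distribution $v$,
\begin{equation}
\sum_{e<k}\ip{p_e-v}{g_e}+\frac\tau L\sum_{0<e<k}B(p_e,p_{e^-})\le2\tau B(v,p_0)+\frac1{2\tau}\sum_{e<k}\sum_a\frac{g_e(a)^2}{f''(p_e(a))}.
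\end{equation}
\end{lemma}

\begin{proof}
Appending zero loss vectors only adds nonnegative terms on the left, so we may take $k=2^L$.

Let $\sigma>0$ and $p'=\Pi_\sigma(p,g)$. By optimality, $g+\sigma(\nabla F(p')-\nabla F(p))$ is a constant vector. Hence $\ip ug+\sigma B(u,p)=\Phi_\sigma(p,g)+\sigma B(u,p')$ for every strictly positive distribution $u$. Adding $\ip u{g'}$ and minimizing over $u$ gives
\begin{equation}\label{eq:add}
\Phi_\sigma(p,g+g')=\Phi_\sigma(p,g)+\Phi_\sigma(p',g').
\end{equation}
For $0<\sigma'<\sigma$, using $p'$ as a candidate at temperature $\sigma'$ gives
\begin{equation}\label{eq:cool}
\Phi_{\sigma'}(p,g)\le\Phi_\sigma(p,g)-(\sigma-\sigma')B(p',p).
\end{equation}

Let $I=\{i,\dots,i+2^j-1\}$ with $2^j\mid i$, and put $g_I=\sum_{e\in I}g_e$. We claim that
\begin{equation}\label{eq:induct}
\sum_{e\in I}\Phi_\tau(p_e,g_e)+\frac\tau L\sum_{e\in I\setminus\{i\}}B(p_e,p_{e^-})\le\Phi_{\tau_j}(p_i,g_I).
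\end{equation}
For $j=0$ this is an equality. For $j\ge1$, split $I$ into halves $I'$ and $I''$, and let $h=\min I''$. Then $h^-=i$ and $p_h=\Pi_{\tau_j}(p_i,g_{I'})$. By induction, followed by \eqref{eq:cool} for each half, the left side of \eqref{eq:induct} is at most
\[
\Phi_{\tau_{j-1}}(p_i,g_{I'})+\frac\tau LB(p_h,p_i)+\Phi_{\tau_{j-1}}(p_h,g_{I''})
\le\Phi_{\tau_j}(p_i,g_{I'})+\Phi_{\tau_j}(p_h,g_{I''}).
\]
By \eqref{eq:add}, this equals $\Phi_{\tau_j}(p_i,g_I)$, which proves the claim. For $j=L$, the right side of \eqref{eq:induct} is at most $\sum_e\ip v{g_e}+2\tau B(v,p_0)$.

It remains to show that, for $g\ge0$,
\[
\ip pg-\Phi_\tau(p,g)=\max_{p'}\{\ip{p-p'}g-\tau B(p',p)\}\le\sum_a\frac{g(a)^2}{2\tau f''(p(a))}.
\]
Put $y=p(a)-p'(a)$. If $y\le0$, coordinate $a$ contributes at most zero. Otherwise, since $f''$ is decreasing, it contributes at most $yg(a)-\tau f''(p(a))y^2/2$. Maximizing over $y$ gives the bound.
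\end{proof}

We now turn \eqref{eq:update} into a bandit algorithm for the losses $\ell_t^n=1-r_t^n$. Cut the horizon into $n_{\rm b}=\lceil T/\lambda\rceil$ blocks of $\lambda$ rounds, the last possibly shorter. Each pair (agent, context) has its own \emph{learner}. A learner takes one step per block, whether or not its context occurs in that block.

\emph{Restarts.} A learner runs in epochs $i=0,1,\dots$. Epoch $i$ runs \eqref{eq:update} on a new tree, with base temperature $2^i\tau_*$. At the start of each block after the first, the learner computes its next distribution $p_e$. If this step would take the epoch's sum of $B(p_e,p_{e^-})$ above $15L$, the learner discards $p_e$, and the block becomes the root of the next epoch. Let $J$ be the number of restarts. Let $V$ be the sum of $B(p_e,p_{e^-})$ over the retained non-root steps of all epochs. Then $V\le15L(J+1)$.

\emph{Probes.} At each step the learner also has probe weights $q_e(a)$ and a vector $\mu_e$. They are chosen in one of two modes.
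\begin{itemize}
\item In the \emph{adaptive mode}, $q_e(a)$ is the largest integer power of two not exceeding $p_e(a)/4$ if $e$ is a root or $a$ jumps. Otherwise $q_e(a)=q_{e^-}(a)$. We put $\mu_e=p_e-q_e$. Along a path of the tree on which $a$ does not jump, $p(a)$ changes by a factor between $(1-\gamma)^L\ge3/4$ and $(1+\gamma)^L\le1.3$. Hence $p_e/11\le q_e\le p_e/3$.
\item In the \emph{uniform mode}, $q_e(a)=\varepsilon/K$ for a parameter $\varepsilon\in(0,1)$, and $\mu_e=p_e$.
\end{itemize}
Both modes satisfy \eqref{eq:mu}. In each round in which its context is current, the learner \emph{probes} arm $a$ with probability $q_e(a)$, and makes no probe with the remaining probability. The choice is made by an independent uniform variable in the seed. We write $U$ for the collection of all these variables. The learner's loss vector for the block is
\[
g_e(a)=\sum_{t\text{ in the block}}\frac{\ell_t^n(a)\,\mathbf 1\{\text{the learner probes $a$ in round $t$}\}}{q_e(a)}.
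\]
All other feedback is ignored. Therefore, on a fixed instance, the whole history of every learner is a function of $U$ alone. Finally, we set
\begin{equation}\label{eq:W}
\tau_*=\sqrt{TW/S},\qquad
W=\begin{cases}\lambda\ln K+44K&\text{in the adaptive mode},\\ (\lambda+K/\varepsilon)\ln K&\text{in the uniform mode}.\end{cases}
\end{equation}

\begin{lemma}\label{lem:learner}
Fix an agent $n$, and let $p^{(t)}$ be the distribution held in round $t$ by the learner of its current context. For every policy $\pi$,
\[
\E\sum_{t=1}^T\big[\ip{p^{(t)}}{\ell_t^n}-\ell_t^n(\pi(s_t^n))\big]\le10\sqrt{STW}+1.
\]
Moreover, every learner has $\E J=O(L)$ and $\E V=O(L^2)$.
\end{lemma}

\begin{proof}
Fix a context $s$ that occurs $T_s$ times. Let $v$ be the mixture of the point mass at $\pi(s)$, with weight $1-1/T$, and the uniform distribution $p_0$. Each of the three parts of $F$ contributes at most $1$ to $B(v,p_0)=F(v)-F(p_0)$. Thus $B(v,p_0)\le3$.

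Apply Lemma~\ref{lem:key} to each epoch. For an epoch $i<J$, include the discarded step and give it a zero loss vector, so that the movement exceeds $15L$. Apart from the quadratic term, such an epoch contributes at most $(6-15)2^i\tau_*$ to $\sum_e\ip{p_e-v}{g_e}$. The last epoch contributes at most $6\cdot2^J\tau_*$. With sums over the retained steps of all epochs, we obtain
\begin{equation}\label{eq:path}
\sum_e\ip{p_e-v}{g_e}+3\tau_*2^J\le9\tau_*+\frac1{2\tau_*}\sum_e\sum_a\frac{g_e(a)^2}{f''(p_e(a))}.
\end{equation}

Consider a block in which $s$ occurs $k\le\lambda$ times. Given the earlier blocks, $g_e$ is an unbiased estimate of the sum of the loss vectors of those $k$ rounds, and $\E g_e(a)^2\le k^2+k/q_e(a)$. By \eqref{eq:f2}, $\sum_a1/f''(p_e(a))\le\ln K$. Also, $\sum_a1/(q_e(a)f''(p_e(a)))$ is at most $44\sqrt K\sum_a\sqrt{p_e(a)}\le44K$ in the adaptive mode, and at most $(K/\varepsilon)\ln K$ in the uniform mode. The block therefore contributes at most $kW$ in expectation to the double sum in \eqref{eq:path}. Hence
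\begin{equation}\label{eq:ctx}
\E\sum_{t:\,s_t^n=s}\ip{p^{(t)}-v}{\ell_t^n}+3\tau_*\E2^J\le9\tau_*+\frac{T_sW}{2\tau_*}.
\end{equation}
The first claim follows by summing over $s$ and using $\ip v{\ell_t^n}\le\ell_t^n(\pi(s))+1/T$.

The sum in \eqref{eq:ctx} is at least $-T$, and $\tau_*\ge1/2$. Thus $\E2^J\le3+S/6+2T/3=O(T)$. Jensen's inequality gives $\E J=O(L)$, and then $\E V=O(L^2)$.
\end{proof}

\subsection{Limits for the Achievable Rate}\label{sub:limits}

We begin with the converse. Each of the next three proofs fixes a code with regret at most $\rho$ and finite cost $b$, and runs it on a random instance. The average regret is then at most $\rho$, and $\E\Lambda\le Nb$.

Write $M=(M_1,\dots,M_T)$. There are at most $(2T)^k$ transcripts of total length $k$, since it suffices to list the value and the round of each bit. A nonnegative integer variable with mean $x$ has entropy at most $\ln(1+x)+x\ln(1+1/x)\le2\sqrt x$. Hence $H(M)\le Nb\ln(2T)+2\sqrt{Nb}$. In particular, for $y\ge1$,
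\begin{equation}\label{eq:ent}
H(M)\ge Ny/64\quad\Longrightarrow\quad b=\Omega(y/L).
\end{equation}

\begin{lemma}[Hidden Contexts]\label{lem:ctx}
If $\rho\le T/8$, then $b^*(\rho)=\Omega(m/L)$.
\end{lemma}

\begin{proof}
Use $m$ segments of $\lfloor T/m\rfloor$ rounds each. They cover $T'\ge T/2$ rounds. Here and below, leftover rounds keep the last context and have zero rewards. For each agent and segment, draw an independent uniform label $\sigma\in\{1,2\}$. The context is $\sigma$, or $1$ if $S=1$. Arm $\sigma$ pays $1$ and all other arms pay $0$. The best policy earns $T'$.

By Pinsker's inequality, any function of $(M,Z)$ equals $\sigma$ with probability at most $\frac12+\sqrt{I(\sigma;M,Z)/2}$. The labels and $Z$ are independent, so these $Nm$ mutual informations sum to at most $H(M)$. By concavity,
\[
\frac{T'}4\ge\rho\ge T'\Big(\frac12-\sqrt{\frac{H(M)}{2Nm}}\Big).
\]
Thus $H(M)\ge Nm/8$, and \eqref{eq:ent} applies.
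\end{proof}

\begin{lemma}[Tracking]\label{lem:track}
If $\sqrt{ST}\le\rho\le T/32$, then $b^*(\rho)\ge\dfrac{ST}{1024\,\rho\sqrt{N\ln(4T)}}$.
\end{lemma}

\begin{proof}
Let $G=\lfloor(T/(32\rho))^2\rfloor\ge1$. Then $SG\le T$, so $h=\lfloor T/(SG)\rfloor\ge T/(2SG)$. Present the contexts one after another, each for $G$ segments of $h$ rounds. For each agent and segment, an independent uniform label in $\{1,2\}$ selects the arm that pays $1$. All other arms pay $0$. A sum $Y$ of $G$ independent signs has $\E|Y|\ge(\E Y^2)^{3/2}/(\E Y^4)^{1/2}\ge\sqrt{G/3}$. Hence the best policy of an agent earns at least $Sh(G/2+\sqrt G/4)$ in expectation.

Fix a segment $j$ and a round $t$ in it. Condition on $Z$ and on the messages sent before the segment, which are independent of the segment's labels. The actions in round $t$ are now a fixed function of the list $w$ of messages sent within the segment up to round $t$. In counting rewards, treat any arm outside $\{1,2\}$ as arm $1$; this can only increase the count. For fixed $w$, the count in round $t$ is $N/2+Y(w)$, where $Y(w)$ is a sum of $N$ independent uniform variables in $\{\pm\frac12\}$.

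Put $y_k=\sqrt{N(k+1)\ln(4T)/2}$. By Hoeffding's inequality, the bound $|Y(w)|\le y_k$ holds for all $k\ge0$ and all $w$ of total length $k$, except with probability
\[
\sum_{k\ge0}(2T)^k\cdot2(4T)^{-k-1}=1/T .
\]
Let $w_0$ be the list of empty messages. Outside the exceptional event, every $w$ of total length $k$ satisfies $Y(w)-Y(w_0)\le2k\sqrt{N\ln(4T)}$. Indeed, the difference is zero for $k=0$, and at most $2y_k$ for $k\ge1$. The difference never exceeds $N$, and $\E Y(w_0)=0$. If $\Lambda_j$ bits are sent in segment $j$, the expected total reward in round $t$ is therefore at most
\[
N/2+2\sqrt{N\ln(4T)}\,\E\Lambda_j+N/T .
\]
Summing over rounds and dividing by $N$ gives
\[
\rho\ge Sh\sqrt G/4-2hb\sqrt{N\ln(4T)}-1 .
\]
Since $(\rho+1)/h\le4\rho SG/T\le S\sqrt G/8$, we obtain $b\ge S\sqrt G/(16\sqrt{N\ln(4T)})$. Finally, $\sqrt G\ge T/(64\rho)$.
\end{proof}

\begin{lemma}[Exploration]\label{lem:explore}
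If $\sqrt{SKT}\le\rho\le c\min\{T,(SK)^{1/3}T^{2/3}\}$, then $b^*(\rho)=\Omega(SK/L)$.
\end{lemma}

\begin{proof}
Set
\[
T_0=\lfloor T/S\rfloor,\quad K'=\lfloor K/2\rfloor,\quad R=4\rho/S,\quad k=\lceil40R/K'\rceil,\quad\delta=1/(16\sqrt k).
\]
The hypotheses give $T\ge SK$ and $\rho\ge SK$, so $k\le123R/K$. Together with $T_0\ge T/(2S)$, the two upper bounds on $\rho$ yield
\begin{equation}\label{eq:par}
k\le492\,cT_0\le\frac{T_0}2,\qquad\frac{2R}{\delta T_0}\le6000\,c^{3/2}\le\frac1{20}.
\end{equation}

Present each context for $T_0$ consecutive rounds, and group the arms into $K'$ pairs. Call a combination of an agent and a context a \emph{cell}. Independently for each cell, draw uniform bits $\theta\in\{0,1\}^{K'}$, which mark one arm of each pair as \emph{live}. Also draw an independent index $\iota$, which is $0$ with probability $1/2$ and is otherwise uniform on $[K']$. Live arms pay independent Bernoulli$(1/2)$ rewards, except that the live arm of pair $\iota$ has mean $1/2+\delta$ if $\iota\ne0$. All other arms are \emph{dead} and pay $0$.

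For a given cell, let $\Pr_i$ denote probability given $\iota=i$. Let $R_i\ge0$ be the expected sum, under $\Pr_i$, of the mean gaps of the arms pulled in that cell. The quantity $\frac12(R_0+\frac1{K'}\sum_{i\ge1}R_i)$ has average at most $\rho/S$ over the cells. Hence at least half of the cells satisfy $R_0+\frac1{K'}\sum_{i\ge1}R_i\le R$. Fix such a cell.

Let $\mathcal D_i$ be the event that the dead arm of pair $i$ is pulled at least $k$ times in this cell. Let $\mathcal L_i$ be the event that its live arm is pulled fewer than $k$ times. Under $\Pr_0$, a dead arm has gap $1/2$. Under $\Pr_i$, every arm other than the live arm of pair $i$ has gap at least $\delta$. By Markov's inequality and \eqref{eq:par},
\[
\frac1{K'}\sum_{i\ge1}{\Pr}_0(\mathcal D_i)\le\frac{2R}{kK'}\le\frac1{20},\qquad
\frac1{K'}\sum_{i\ge1}{\Pr}_i(\mathcal L_i)\le\frac{2R}{\delta T_0}\le\frac1{20}.
\]
We may generate the rewards of the live arm of pair $i$ in the order in which they are observed. The event $\mathcal L_i$ is then determined by the first $k-1$ of them, together with independent variables that have the same law under $\Pr_0$ and $\Pr_i$. Each of these rewards contributes divergence at most $4\delta^2$. Pinsker's inequality gives $\Pr_0(\mathcal L_i)\le\Pr_i(\mathcal L_i)+\delta\sqrt{2k}\le\Pr_i(\mathcal L_i)+1/10$.

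Now guess that the more frequently pulled arm of each pair is the live one. This guess is a function of $(M,Z)$, and it is correct for pair $i$ outside $\mathcal D_i\cup\mathcal L_i$. Its average error probability under $\Pr_0$ is thus at most $1/5$. The binary entropy of $1/5$ is less than $\ln2-0.19$. By Fano's inequality and concavity, $H(\theta\mid M,Z,\iota=0)\le K'(\ln2-0.19)$.

Let $\boldsymbol\theta$ and $\boldsymbol\iota$ collect the variables of all cells. Since $\boldsymbol\theta$ is uniform and independent of $(Z,\boldsymbol\iota)$,
\[
H(M)\ge I(\boldsymbol\theta;M\mid Z,\boldsymbol\iota)\ge\sum_{\text{cells}}\big[K'\ln2-H(\theta\mid M,Z,\iota)\big]\ge\frac{NS}2\cdot\frac{0.19K'}2\ge\frac{NSK}{64}.
\]
The lemma follows from \eqref{eq:ent}.
\end{proof}

We next give a code that matches these three bounds.

\begin{lemma}[Achievability]\label{lem:ach}
If $C\sqrt{SKT}\le\rho\le T$, then
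\[
b^*(\rho)=O\Big(Lm+L^6SK+L^4\frac{ST}{\rho\sqrt N}\Big).
\]
If also $\rho\ge C(SK\ln K)^{1/3}T^{2/3}$, the term $L^6SK$ can be replaced by $L^7S$. In both cases, every individual agent has regret at most $\rho$.
\end{lemma}

\begin{proof}
The hypotheses imply $S,K\le T$. Take $\lambda=\lceil\rho^2/(1000\,ST\ln K)\rceil$, so that $n_{\rm b}=O(ST^2\ln K/\rho^2)$. Put $\varepsilon=\rho/(4T)$. Use the adaptive mode for the first claim and the uniform mode for the second. By \eqref{eq:W}, $STW-\rho^2/1000$ is at most $45SKT$ in the first case, and at most $5SKT^2\ln K/\rho$ in the second. In either case,
\begin{equation}\label{eq:STW}
STW\le\rho^2/400 .
\end{equation}

\emph{The code.} The decision-maker runs all $NS$ learners. The controller stores the current context of each agent. For each learner, it stores the position in the tree, and the probe weights and pools of the steps so far. At a root, $q_0$ and $\mu_0$ are known in advance, and the pool is drawn from the seed. The decision-maker sends an explicit \emph{record} for each of the following events:
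\begin{itemize}
\item an agent begins a stretch with a new context;
\item a learner restarts;
\item a copy of a jumping arm is removed from or inserted into a pool;
\item in the adaptive mode, a jumping arm receives a new probe weight.
\end{itemize}
After the records at the start of a block, the controller knows which copies are subject to coins. It therefore knows the product, over all learners, of the reference laws $Q_e$. The parties generate the coins of \emph{all learners together} by one application of Lemma~\ref{lem:silent}, whose target is the product of the laws $P_e$. If there are no records and no sampling message in a round, $M_t$ is empty. Otherwise, $O(1)$ flag bits per item delimit its contents.

In each round, an agent consults the learner of its current context. If that learner makes a probe, the agent pulls the probed arm. Otherwise it pulls a uniformly chosen copy from the current pool, or arm $1$ if the pool is empty.

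\emph{Regret.} Condition on $U$. This fixes all the vectors $p_e,q_e,\mu_e$ and all restarts. The pools are built from randomness independent of $U$, and Lemma~\ref{lem:silent} is exact. Hence Lemma~\ref{lem:pool} applies to every epoch of every learner. In particular, a round without a probe has conditional expected loss at most $\ip{\mu_e}{\ell_t^n}/\|\mu_e\|_1+1/T$.

The vectors $q_e$ and $\mu_e$ depend only on earlier blocks. Averaging over $U$, the expected loss in round $t$ is therefore at most
\[
\E\Big[\ip{q_e}{\ell_t^n}+(1-\|q_e\|_1)\frac{\ip{\mu_e}{\ell_t^n}}{\|\mu_e\|_1}\Big]+\frac1T .
\]
The expression in brackets equals $\ip{p_e}{\ell_t^n}$ in the adaptive mode, and is at most $\ip{p_e}{\ell_t^n}+\varepsilon$ in the uniform mode. By Lemma~\ref{lem:learner} and \eqref{eq:STW}, each agent has regret at most $10\sqrt{STW}+2+\varepsilon T\le\rho$.

\emph{Cost of the records.} By \eqref{eq:B} and Lemma~\ref{lem:learner}, each learner satisfies
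\begin{equation}\label{eq:move}
\E\sum_eD(p_e\|p_{e^-})=O(L^2\ln K),\qquad\E\sum_e\sum_a\psi(x_e(a))=O(L^3K).
\end{equation}
In expectation, it thus causes $O(L)$ restart records and, by Lemma~\ref{lem:pool}, $O(L^5\ln K)$ pool records. In the adaptive mode, it also causes $O(L^5K)$ probe records, by \eqref{eq:jump}. Each agent causes at most $m$ context records.

Apart from the agent's index, each record takes $O(L)$ bits. Only the probe weights need an argument. A retained step has $B(p_e,p_{e^-})\le15L$, so \eqref{eq:B} gives $\ln(1/x_e(a))\le1+\psi(x_e(a))\le16L^2K$. The depth is at most $L$. Hence $-\log_2q_e(a)$ is a positive integer of size $O(L^3K)$, which takes $O(L)$ bits.

To send the indices, sort the records of a round by agent, and encode each difference $y\ge0$ between consecutive indices, starting from zero. The Elias code for $y+1$ uses at most $1+2\log_2(1+y)\le1+2L+3y/T$ bits. The differences sum to at most $N$ in each round, so the terms $3y/T$ total at most $3N$ over the horizon. The expected cost of the records per agent is therefore $O(Lm+L^6S\ln K)$, plus $O(L^6SK)$ in the adaptive mode.

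\emph{Cost of the coins.} Let $D_j$ be the divergence between the two product laws in block $j$. Divergence is additive over products. By Lemma~\ref{lem:pool} and \eqref{eq:move},
\[
\bar D:=\E\sum_jD_j=O(NSL^4\ln K).
\]
By Lemma~\ref{lem:silent} and the Cauchy--Schwarz inequality, the expected cost per agent is
\[
\frac1N\,O\Big(\bar D+L\sqrt{n_{\rm b}\bar D}+1\Big)=O\Big(SL^4\ln K+L^3\ln K\,\frac{ST}{\rho\sqrt N}\Big).
\]
Adding the two costs and using $\ln K\le\min\{K,L\}$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:ach} gives the upper bounds, since $S\le m$. Lemmas~\ref{lem:ctx} and~\ref{lem:track} give the terms $m$ and $ST/(\rho\sqrt N)$ of the lower bound throughout the range. Lemma~\ref{lem:explore} gives the term $SK$ in the first case.
\end{proof}

The shared seed can be removed by Newman's argument \cite{newman}, at the price of one unit of regret and a constant factor in the bounds of Lemma~\ref{lem:ach}. Let the decision-maker replace each observed reward by a private Bernoulli variable with the same mean. Then only binary instances matter, and there are at most $(S2^K)^{NT}$ of them. If the total length is about to exceed $NTL$, let it name the controller's remaining actions directly. This multiplies the expected length by at most a constant, and ensures $\Lambda/N=O(TL)$ on every run. By Hoeffding's inequality and a union bound, some fixed list of $(NT)^{O(1)}$ seeds reproduces the regret and the expected length per agent on every binary instance to within $1$. A uniformly random index into this list costs $O(\log(NT))$ bits in total.

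\subsection{Regret with Full Feedback}

Suppose now that the decision-maker observes the entire vector $r_t^n$ after each round. The first part of the next theorem confirms that the term $SK$ is caused by exploration alone. The second part concerns the problem of \cite{asi}, in which there is no channel and the resource is the number of distinct experts followed.

\begin{theorem}[Full Feedback]\label{thm:full}
With full feedback, the following hold.
\begin{enumerate}
\item If $K\le T$ and $C\sqrt{ST\ln K}\le\rho\le cT$, then $b^*(\rho)=\widetilde\Theta\big(m+ST/(\rho\sqrt N)\big)$.
\item For all $K,T\ge2$, there is an algorithm for prediction with $K$ experts that has expected regret at most $10\sqrt{T\ln K}+3$ against every oblivious adversary, and follows $O(\log^5T\,\log K)$ distinct experts on every run.
\end{enumerate}
\end{theorem}

\begin{proof}
Make no probes, so that $q_e=0$ and $\mu_e=p_e$. Let $g_e$ be the true loss vector summed over the rounds of the block in which the learner's context occurs. The proof of Lemma~\ref{lem:learner} then applies with $W=\lambda\ln K$. The learners are now deterministic, so $J=O(L)$ and $V=O(L^2)$ hold surely.

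For the first claim, the choice of $\lambda$ in Lemma~\ref{lem:ach} gives $STW\le\rho^2/1000+ST\ln K\le\rho^2/400$. The rest of that proof is unchanged, and there are no probe records. The proofs of Lemmas~\ref{lem:ctx} and~\ref{lem:track} did not use the restriction to bandit feedback, so they give the converse.

For the second claim, take $N=S=\lambda=1$, generate the pools directly, and follow a uniformly chosen copy in each round. Lemmas~\ref{lem:pool} and~\ref{lem:learner} do not require $K\le T$. They bound the regret by $10\sqrt{T\ln K}+2$. Every expert followed is either expert $1$ or a copy created at a root or at a jump. The total number of copies created is a sum of independent Poisson variables, with mean at most
\[
3L(J+1)+768L^3V\ln K\le y,\qquad y=C'L^5\ln K,
\]
for a large absolute constant $C'$. It exceeds $2y$ with probability at most $e^{-y/3}\le1/T$. If that happens, stop and follow expert $1$ for the remaining rounds. This adds at most $1$ to the expected regret, and at most $2y+1$ experts are ever followed.
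\end{proof}

\section{Examples}

We evaluate Theorem~\ref{thm:main} in three scenarios, omitting logarithmic factors. In the first, there is one context and we ask for regret of the minimax order $\sqrt{KT}$. The cost per agent is $K+\sqrt{T/(KN)}$. Joint coding thus helps until $N$ reaches about $T/K^3$. Beyond that point, a polylogarithmic number of bits per arm serves an agent for the entire horizon. For $K=2$, a single agent needs $\Omega(\sqrt{T/\log T})$ bits, while $N\ge T$ agents need only $O(\log^6T)$ bits each.

In the second scenario, $m=S$ and $N\to\infty$, which is the many-agent limit considered in \cite{pase1}. The trade-off then has two levels. About $S$ bits per agent give regret $(SK)^{1/3}T^{2/3}$. Any substantial improvement requires about $SK$ bits, and that many already give the minimax regret.

In the third scenario, $S\ge2$ and the contexts may change in every round. The term $m=T$ then dominates, and a rate of about one bit per agent per round is necessary and sufficient. As in \cite{pase1}, the cost is that of the hidden contexts, and our result shows that this remains so with adversarial rewards and minimax regret.

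\section{Conclusion}

We have characterized, up to logarithmic factors, the number of bits needed to steer $N$ remote agents in an adversarial CMAB problem. The cost separates into terms for hidden contexts, exploration and tracking. Only the last term decreases with $N$, and for large $N$ the cost of learning is polylogarithmic in the horizon. The upper bound rests on Lemma~\ref{lem:key}, by which a learner's movement is paid for out of its regret, and on a sampling scheme whose cost is quadratic in that movement.

Several questions remain. The powers of $\log T$ have not been optimized, and the point at which the exploration term disappears is located only within a factor of order $(\ln K)^{1/3}$. Our guarantees concern expected regret and expected length against an oblivious adversary. Finally, the joint sampling step may take time exponential in the divergence it conveys, and we have not addressed its efficient implementation.

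\begin{thebibliography}{99}

\bibitem{pase1} F.~Pase, D.~G\"und\"uz, and M.~Zorzi, ``Remote contextual bandits,'' arXiv:2202.05182, 2022.

\bibitem{at} J.~Altschuler and K.~Talwar, ``Online learning over a finite action set with limited switching,'' in \emph{Conference on Learning Theory}, 2018.

\bibitem{pase2} F.~Pase, D.~G\"und\"uz, and M.~Zorzi, ``Rate-constrained remote contextual bandits,'' arXiv:2204.12620, 2022.

\bibitem{kobus} S.~Kobus and D.~G\"und\"uz, ``Remote action generation: Remote control with minimal communication,'' arXiv:2605.01833, 2026.

\bibitem{hanna} O.~A. Hanna, L.~F. Yang, and C.~Fragouli, ``Solving multi-arm bandit using a few bits of communication,'' in \emph{International Conference on Artificial Intelligence and Statistics}, 2022.

\bibitem{lau} I.~Lau, D.~McMorrow, K.~Jamieson, and J.~Scarlett, ``Batched stochastic linear bandits with 1-bit communication constraints,'' arXiv:2605.30976, 2026.

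\bibitem{kv} A.~Kalai and S.~Vempala, ``Efficient algorithms for online decision problems,'' \emph{Journal of Computer and System Sciences}, vol.~71, no.~3, pp. 291--307, 2005.

\bibitem{gvw} S.~Geulen, B.~V\"ocking, and M.~Winkler, ``Regret minimization for online buffering problems using the weighted majority algorithm,'' in \emph{Conference on Learning Theory}, 2010.

\bibitem{ddkp} O.~Dekel, J.~Ding, T.~Koren, and Y.~Peres, ``Bandits with switching costs: $T^{2/3}$ regret,'' in \emph{ACM Symposium on Theory of Computing}, 2014.

\bibitem{blps} S.~Bubeck, Y.~Li, Y.~Peres, and M.~Sellke, ``Non-stochastic multi-player multi-armed bandits: Optimal rate with collision information, sublinear without,'' in \emph{Conference on Learning Theory}, 2020.

\bibitem{gan} C.~Gan, ``Square-root regret for adversarial multiplayer bandits without collision information or shared randomness,'' arXiv:2610.05688, 2026.

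\bibitem{asi} H.~Asi, V.~Feldman, S.~Kale, T.~Koren, M.~Singhal, and K.~Talwar, ``A few experts suffice: Near-optimal (private) online learning with limited subscriptions,'' arXiv:2612.28113, 2026.

\bibitem{dnpr} C.~Dwork, M.~Naor, T.~Pitassi, and G.~N. Rothblum, ``Differential privacy under continual observation,'' in \emph{ACM Symposium on Theory of Computing}, 2010.

\bibitem{ab} J.-Y. Audibert and S.~Bubeck, ``Minimax policies for adversarial and stochastic bandits,'' in \emph{Conference on Learning Theory}, 2009.

\bibitem{bcl} S.~Bubeck, M.~B. Cohen, and Y.~Li, ``Sparsity, variance and curvature in multi-armed bandits,'' in \emph{Algorithmic Learning Theory}, 2018.

\bibitem{corral} A.~Agarwal, H.~Luo, B.~Neyshabur, and R.~E. Schapire, ``Corralling a band of bandit algorithms,'' in \emph{Conference on Learning Theory}, 2017.

\bibitem{hjmr} P.~Harsha, R.~Jain, D.~McAllester, and J.~Radhakrishnan, ``The communication complexity of correlation,'' \emph{IEEE Transactions on Information Theory}, vol.~56, no.~1, pp. 438--449, 2010.

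\bibitem{bbcr} B.~Barak, M.~Braverman, X.~Chen, and A.~Rao, ``How to compress interactive communication,'' in \emph{ACM Symposium on Theory of Computing}, 2010.

\bibitem{br} M.~Braverman and A.~Rao, ``Information equals amortized communication,'' \emph{IEEE Transactions on Information Theory}, vol.~60, no.~10, pp. 6058--6069, 2014.

\bibitem{gkr} A.~Ganor, G.~Kol, and R.~Raz, ``Exponential separation of information and communication,'' in \emph{IEEE Symposium on Foundations of Computer Science}, 2014.

\bibitem{huang} R.~Huang, Z.~Lyu, X.~Zhu, and Z.~Huang, ``Few batches or little memory, but not both: Simultaneous space and adaptivity constraints in stochastic bandits,'' arXiv:2603.13742, 2026.

\bibitem{auer} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire, ``The nonstochastic multiarmed bandit problem,'' \emph{SIAM Journal on Computing}, vol.~32, no.~1, pp. 48--77, 2002.

\bibitem{newman} I.~Newman, ``Private vs.\ common random bits in communication complexity,'' \emph{Information Processing Letters}, vol.~39, no.~2, pp. 67--71, 1991.

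\end{thebibliography}

\end{document}
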